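# Keeping the Particles: Large-Sample Accuracy of Particle Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) and the original semi-implicit method of Yin and Zhou (SVI) both evaluate the evidence lower bound of an equally weighted mixture of $M$ kernels. PVI keeps its $M$ particles and optimizes them, while SVI redraws them from a learned mixing distribution. We determine what this difference is worth for a regular posterior with $n$ observations and Gaussian kernels with a learned common covariance. A single Gaussian has Kullback–Leibler (KL) error of order $1/n$. For fixed $M$ and generic skewness in dimension $d\ge2$, the optimal error of PVI decays like $n^{-\frac13\log M+O(\sqrt{\log M})}$. The optimum of SVI, in contrast, is exactly a single Gaussian until $M$ reaches a sharp threshold $\beta\sqrt n/\|T\|$, where $T$ is the skewness tensor and $\beta\approx5.13$. For $\sqrt n\lesssim M\ll n$ its error is of order $(nM)^{-2/3}$. Consequently, at their optima, PVI with $2d(d+1)$ particles is asymptotically more accurate than SVI with any $M=o(n)$.

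## 1 Introduction

A posterior based on $n$ observations from a regular model is nearly Gaussian. The leading defect is a skewness of order $n^{-1/2}$, which Gaussian variational inference cannot represent (Katsevich and Rigollet, 2024). A richer variational family is useful in this regime only if its training objective allows it to correct that defect.

Semi-implicit variational inference uses mixtures $\int k_\theta(\cdot|z)\,r(\mathrm dz)$, whose entropy is intractable. SVI (Yin and Zhou, 2018) optimizes a bound built from independent draws from $r$. PVI (Lim and Johansen, 2024) represents $r$ by particles and moves them along a gradient flow. Lim and Johansen find PVI to be as accurate as SVI or better, at a similar cost, and credit this to its unrestricted mixing distribution.

The two methods also differ in whether the particles are kept. To isolate this difference, we give SVI an unrestricted mixing distribution too, and ask: *how many particles does each method need to improve on the Gaussian approximation, and by how much does it then improve?*

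We prove four results:

1. PVI removes the leading error with $O(d^2)$ particles, and generically needs that many (Prop. 2).
2. Its error exponent in $n$ grows like $\frac13\log M$ (Prop. 3).
3. SVI collapses exactly to Gaussian variational inference below a sharp threshold of order $\sqrt n$ (Prop. 4).
4. The optimal SVI bound has three regimes, for which we give matching upper and lower bounds (Prop. 5).

Section 2 puts the two objectives in a common form. Sections 3 and 4 treat PVI and SVI. Earlier work is discussed in App. A, and the remaining appendices contain the proofs.

## 2 On keeping and resampling particles

We consider kernels $k_\theta(\cdot|z)=\mathcal N(\mu_\theta(z),\Sigma)$ with a learned positive definite $\Sigma$, as in the logistic regression experiment of Lim and Johansen (2024, Sec. 5.3). Only the law of the mean $a=\mu_\theta(z)$ matters, so from now on $r$ denotes that law. Write
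$$k_a=\mathcal N(a,\Sigma),\qquad q_{\Sigma,r}=\int k_a\,r(\mathrm da),\qquad \mathcal E(\Sigma,r)=\mathsf{KL}(q_{\Sigma,r}\,\|\,p),$$
where $p$ is the posterior on $\mathbb R^d$. Up to the log evidence, $\mathcal E$ is the free energy. Let $r^M=\frac1M\sum_{m=1}^M\delta_{a_m}$.

With its regularization set to zero, PVI is gradient descent on $\mathcal E(\Sigma,r^M)$. By exchangeability, the SVI objective with $K=M-1$ auxiliary draws is
$$\mathcal E_M(\Sigma,r)=\mathbb E\,\mathcal E(\Sigma,r^M),\qquad a_1,\dots,a_M\overset{\text{i.i.d.}}{\sim}r$$
(see Molchanov et al., 2019). The optimal values of the two methods and of Gaussian variational inference are
$$P_{n,M}=\inf_{\Sigma,a_1,\dots,a_M}\mathcal E(\Sigma,r^M)\ \le\ S_{n,M}=\inf_{\Sigma,r}\mathcal E_M(\Sigma,r)\ \le\ G_n=\inf_{\Sigma,a}\mathcal E(\Sigma,\delta_a).$$
Lower bounds on these values apply to every architecture $\mu_\theta$ and every latent dimension. The values themselves are already reached with $\mu_\theta(z)=z$.

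The cost of resampling is a mutual information.

**Proposition 1 (Resampling gap).** *We have $\mathcal E\le\mathcal E_{M+1}\le\mathcal E_M$. Let $r$ have compact support, and put $q=q_{\Sigma,r}$ and $q^a=q+(k_a-q)/M$. Then $J:=\mathcal E_M(\Sigma,r)-\mathcal E(\Sigma,r)$ satisfies*
$$M\int\mathsf{KL}(q^a\|q)\,r(\mathrm da)\ \le\ J\ \le\ \frac1M\iint\Big(e^{(a-a')^\top\Sigma^{-1}(a-a')}-1\Big)r(\mathrm da)\,r(\mathrm da').\tag{1}$$

This is proved in App. C.

All three optimal values are affine invariant, so we may standardize the posterior at its mode. The following assumption is in force throughout, with $d$ fixed and $n\to\infty$.

**Assumption 1 (Regular, skewed posterior).** The posterior is proportional to $e^{-nv_n}$, where $v_n$ is smooth, $v_n(0)=0$, $\nabla v_n(0)=0$ and $\nabla^2v_n(0)=I$. With positive constants independent of $n$:

1. $v_n(x)\ge c\min(|x|^2,|x|)$;
2. $|\nabla^jv_n(x)|\le C_j(1+|x|)^{C_j}$ for every $j\ge3$;
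3. $T_n:=\nabla^3v_n(0)\to T$, and $T\ne0$.

Apart from $T\neq0$, these are usual conditions for Laplace expansions. They hold almost surely, for large $n$, in well-specified logistic regression with a Gaussian prior and bounded, nondegenerate i.i.d. covariates.

We write $T[u^3]=T[u,u,u]$ and $\|T\|=\max_{|u|=1}T[u^3]$. Logarithms are natural.

## 3 Accuracy of PVI

### 3.1 Removing the skewness

The cumulants of $q_{\Sigma,r}$ of order at least three are those of $r$. Particles placed at about $n^{-1/6}$ posterior standard deviations from the centre can therefore supply the missing third cumulant, while $\Sigma$ shrinks to keep the variance right.

**Proposition 2 (Order $d^2$ particles).**

*(a) For fixed $M\ge2d(d+1)$, we have $P_{n,M}=O(n^{-4/3})$.*

*(b) If $M\le(d+1)(d+2)/6$, then $P_{n,M}\asymp n^{-1}$ for every $T$ outside a proper algebraic set.*

The proof is in App. D.1.

### 3.2 The error exponent

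Further particles can cancel the higher cumulants that this construction introduces. The weights are equal, so each additional order multiplies the number of particles by about $e$. It gains a factor $n^{-1/3}$.

**Proposition 3 (Logarithmic exponent).** *There is $C_d$, depending only on $d$, with the following property. Fix $M\ge2$, and suppose that $T$ is not of the form $w^{\otimes3}$. Then for some $c,C>0$ and all large $n$,*
$$c\,n^{-\frac13\left(\log M+C_d\sqrt{\log M}\right)}\ \le\ P_{n,M}\ \le\ C\,n^{-\frac13\left(\log M-C_d\sqrt{\log M}\right)}.$$
*If $T=w^{\otimes3}$, which includes the case $d=1$, the upper bound still holds, and the lower bound holds with $M^2$ in place of $M$.*

The proof is in App. D.2–D.3. Thus PVI can reach any polynomial order of accuracy with a number of particles that does not grow with $n$. The logarithm is caused by the equal weights: with free weights, the same construction gives $O(n^{-\lfloor M^{1/d}\rfloor/3})$ (see the end of App. D.3).

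## 4 Accuracy of SVI

### 4.1 Exact collapse

Yin and Zhou (2018) observed that the mixing distribution degenerates to a point when $M=1$, and introduced auxiliary draws to prevent this. Our next result shows that it takes order $\sqrt n$ draws to do so. Define
$$\beta=3\min_{u>0}\frac{e^{u^2}-1}{u^3}\approx5.13.$$

**Proposition 4 (Sharp collapse threshold).** *Let $M=M_n$.*

*(a) If $\limsup M/\sqrt n<\beta/\|T\|$, then for all large $n$ the unique minimizer of $\mathcal E_M$ is $(\Sigma_*,\delta_{a_*})$, where $\mathcal N(a_*,\Sigma_*)$ is the optimal Gaussian.*

*(b) If $\liminf M/\sqrt n>\beta/\|T\|$, then $S_{n,M}<G_n$ for all large $n$.*

The proof is in App. E.2. The constant has a simple origin. In standardized coordinates, moving a little mass to a point $a$ gains at most about $\|T\||a|^3/(6\sqrt n)$ per unit mass. It costs about $(e^{|a|^2}-1)/(2M)$ in resampling gap. Part (a) says that this infinitesimal comparison decides the global problem over all mixing distributions.

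### 4.2 Beyond the threshold

**Proposition 5 (Three regimes).** *Fix $A\ge1$. For large $n$, uniformly in $1\le M\le n^A$, the infimum $S_{n,M}$ is attained and*
$$S_{n,M}\asymp\begin{cases}n^{-1},&M\le\sqrt n,\\ (nM)^{-2/3},&\sqrt n\le M\le n,\\ n^{-1/3}M^{-1},&M\ge n.\end{cases}$$
*There is also $c>0$ such that, for $M\le cn$, every minimizer has true error $\mathsf{KL}(q_{\Sigma,r}\|p)\asymp S_{n,M}$.*

The proof is in App. E.3. The last statement shows that the loss appears in the approximation that SVI returns, and not only in the value of its bound. For $M=o(n)$, that approximation has error much larger than $n^{-4/3}$, which PVI achieves with $2d(d+1)$ particles. SVI is free to choose the empirical measure found by PVI, but its objective ranks that measure below a less accurate one.

## 5 Conclusion, Limitations, and Future Work

Keeping the particles changes the order of accuracy of semi-implicit inference, even when the competing method has the larger variational family. A fixed number of optimized particles can give any polynomial rate. A fixed number of resampled particles eventually gives nothing beyond a single Gaussian.

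Our results concern global optima of the unregularized objectives, and we do not prove that either algorithm finds them. The dimension is fixed, and we do not track how the constants $c,C$ in Prop. 3 depend on $M$. For rank-one skewness, the exponent is determined only up to a factor of two. Covariances that depend on $z$ are not covered and may change both the threshold constant and the exponents.

## A Related work

Four lines of work bear on this paper: semi-implicit inference, mixture approximation, large-sample posterior approximation, and equal-weight quadrature.

The monotonicity and asymptotic tightness of the SVI bound are due to Yin and Zhou (2018) and Molchanov et al. (2019). The theory in Lim and Johansen (2024) concerns the existence of minimizers and the behaviour of the gradient flow. The closest statistical work is Plummer (2025), who bounds the finite-$K$ bias from above and transfers the Bernstein–von Mises theorem to semi-implicit approximations. A Gaussian limit does not distinguish such an approximation from a single Gaussian. To our knowledge, the exponent in Prop. 3, the threshold in Prop. 4 and the rates in Prop. 5 are new.

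Huix et al. (2024) bound the reverse KL error of equally weighted Gaussian mixtures by $O(\log M/M)$ when the target is itself a Gaussian mixture. Petit-Talamon et al. (2025) extend this to unequal variances. These are upper bounds for a fixed target. Comparing Gaussian mixtures through matched moments and Hermite expansions is an established technique (Wu and Verdú, 2010; Wu and Yang, 2020), and we use it in App. D.

Katsevich and Rigollet (2024) find the leading error of Gaussian variational inference. We use their observation that optimality removes the first two Hermite components of the log density ratio. Higher-order approximations from other families are known, for example the skewed approximations of Durante et al. (2024). Our subject is what the PVI and SVI objectives can attain.

The quadrature lemmas in App. D.2 are tools, and we claim no novelty for them. The lower bound follows the method of Bernstein (1937); see Gautschi (1975) for the Hermite weight. The upper bound combines the restricted range inequality of Mhaskar and Saff (1984) with a version of the topological argument of Kane (2015, Theorem 4).

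## B Preliminaries

Put $\eta=n^{-1/2}$ and rescale, so that $p\propto e^{-V}$ with $V(x)=nv_n(\eta x)$. Uniformly in $n$,
$$c(|x|-1)\le V(x)\le C(1+|x|)^C.\tag{2}$$
Constants $c,C$ never depend on $n$, and $n$ is always large. Let $\gamma=\mathcal N(0,I)$ and $\xi\sim\gamma$. Let $\mathrm{He}_\alpha$ be the Hermite polynomials, with $\int\mathrm{He}_\alpha^2\,\mathrm d\gamma=\alpha!$, and let $\kappa_j$ denote the $j$th cumulant tensor.

The squared Hellinger distance $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ is at most $\mathsf{KL}(q\|q')$. By Cauchy–Schwarz,
$$\Big|\int\psi\,\mathrm d(q-q')\Big|^2\le2H^2(q,q')\int|\psi|^2\,\mathrm d(q+q').\tag{3}$$

**Lemma 1 (Laplace expansion).** *We have $\int e^{c|x|}\mathrm dp\le C$. For each $N\ge1$ there is a polynomial*
$$g_N=1+\sum_{1\le|\alpha|\le3N}c_\alpha\frac{\mathrm{He}_\alpha}{\alpha!},\qquad|c_\alpha|\le C\eta^{|\alpha|/3},$$
*such that $p/\gamma\asymp1$ and $|p/\gamma-g_N|\le C\eta^{N+1}(1+|x|)^C$ on $B=\{|x|\le\eta^{-1/3}\}$. One may take $g_1=1-\eta T_n[x^3]/6$. Moreover,*
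$$\kappa_3(p)=-\eta T_n+O(\eta^2),\qquad\kappa_4(p)=O(\eta^2),\qquad\kappa_j(p)=o(\eta^{j/3})\quad(j\ge4).\tag{4}$$

*Proof.* On $B$ we have $|V-|x|^2/2|\le C\eta|x|^3\le C$. Taylor expansion of $v_n$ and of the exponential gives, on $B$,
$$e^{|x|^2/2-V}=1+\sum_{i=1}^N\eta^iQ_i+O\big(\eta^{N+1}(1+|x|)^C\big).$$
Here $Q_i$ is a polynomial with bounded coefficients and degree at most $3i$. Its part of degree $3i$ is $(-T_n[x^3]/6)^i/i!$, and $Q_1=-T_n[x^3]/6$.

Divide $1+\sum_i\eta^iQ_i$ by its $\gamma$-integral to obtain $g_N$. The bound on $c_\alpha$ follows from the degrees of the $Q_i$. By (2), the complement of $B$ contributes less than any power of $\eta$ to every moment. This proves the claims about $p$, and shows that $\int\psi\,\mathrm dp=\int\psi g_N\,\mathrm d\gamma+O(\eta^{N+1})$ for every polynomial $\psi$.

Take $N=1$ and a unit vector $u$. Even moments of $p$ are Gaussian up to $O(\eta^2)$, odd moments are $O(\eta)$, and $\int\mathrm{He}_3(u\cdot x)\,\mathrm dp=-\eta T_n[u^3]+O(\eta^2)$. This gives the first two claims in (4).

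Taking $N$ large shows that, coefficient by coefficient,
$$\sum_{j\ge0}\eta^{-j/3}\frac{y^j}{j!}\int\mathrm{He}_j(u\cdot x)\,\mathrm dp\ \longrightarrow\ \exp\big(-T[u^3]y^3/6\big).$$
For $j\ge3$, the coefficient of $y^j$ in the formal logarithm of the left side is $\eta^{-j/3}\kappa_j(p)[u^j]/j!$. The last claim follows by polarization. ∎

**Lemma 2.** *If $r$ is supported in a fixed ball and $\frac12I\preceq\Sigma\preceq I$, then $q=q_{\Sigma,r}$ satisfies*
$$\mathsf{KL}(q\|p)\le C\|q/\gamma-g_N\|^2_{L^2(\gamma)}+C\eta^{2N+2}.$$
*In particular, $G_n\le\mathsf{KL}(\gamma\|p)\le C\eta^2$.*

*Proof.* The divergence is the integral of $q\log(q/p)-q+p$. On $B$, this is at most $(q-p)^2/p$, and Lemma 1 applies. Off $B$, it is at most $C(1+|x|)^Cq+p$, whose integral there is smaller than any power of $\eta$. ∎

**Lemma 3.** *If $\mathcal E(\Sigma,r)\le1$, then $\int|a|\,r(\mathrm da)\le C$ and $\Sigma\preceq CI$.*

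*Proof.* Let $X=a+\Sigma^{1/2}\xi\sim q_{\Sigma,r}$. The Donsker–Varadhan inequality gives $c\,\mathbb E|X|\le1+\log\int e^{c|x|}\mathrm dp\le C$. By Jensen's inequality, $\mathbb E|X|$ dominates both $\mathbb E|a|$ and $\mathbb E|\Sigma^{1/2}\xi|$. ∎

## C Proofs in Section 2

*Proof of Prop. 1.* The functional $\mathcal E$ is convex in $r$. We have $\mathbb E\,r^M=r$, and $r^{M+1}$ is the average of its leave-one-out empirical measures. This gives the first claim.

Put $\hat q=q_{\Sigma,r^M}$, and draw $X\sim\hat q$ given the particles. Then $J=\mathbb E\,\mathsf{KL}(\hat q\|q)=I(X;a_1,\dots,a_M)$. Since the particles are independent, this is at least $\sum_mI(X;a_m)$. The law of $X$ given $a_m=a$ is $q^a$, which proves the lower bound.

For the upper bound,
$$J\le\mathbb E\,\chi^2(\hat q\|q)=\frac1M\Big(\iint\frac{k_a^2}{q}\,\mathrm dx\,r(\mathrm da)-1\Big).$$
Now use $1/q\le\int k_{a'}^{-1}\,r(\mathrm da')$ and $\int k_a^2/k_{a'}=e^{(a-a')^\top\Sigma^{-1}(a-a')}$. ∎

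## D Proofs in Section 3

### D.1 Proof of Prop. 2

**Lemma 4.** *Let $Y$ be centred and supported in a fixed ball, with $\mathbb EY^{\otimes3}=-\eta T_n$ and covariance $\Gamma\preceq I/8$. Put $\mu_i=-\frac\eta2\sum_j(T_n)_{ijj}$, and let $r$ be the law of $\mu+Y$. Then*
$$\mathcal E(I-\Gamma,r)\le C\big(\mathbb E|Y|^4+\eta^2\big)^2.$$

*Proof.* The transform $g\mapsto\int g(x)e^{u\cdot x-u\cdot u/2}\gamma(\mathrm dx)$ sends $\mathrm{He}_\alpha$ to $u^\alpha$. It is therefore an isometry from $L^2(\gamma)$ into $L^2(\mathbb C^d,\pi^{-d}e^{-|u|^2})$ (Bargmann, 1961). With $q=q_{I-\Gamma,r}$, it sends $g_1$ and $q/\gamma$ to
$$1+\mu\cdot u-\tfrac\eta6T_n[u^3]\qquad\text{and}\qquad e^{\mu\cdot u}\,e^{-u^\top\Gamma u/2}\,\mathbb Ee^{u\cdot Y}.$$
Put $m_4=\mathbb E|Y|^4$. Then
$$\mathbb Ee^{u\cdot Y}=1+\tfrac12u^\top\Gamma u-\tfrac\eta6T_n[u^3]+O\big(m_4e^{C|u|}\big).$$
Expand the other two factors to first order, and use $\|\Gamma\|^2\le m_4$ and $\eta\|\Gamma\|\le\eta^2+m_4$. The two transforms differ by at most $C(m_4+\eta^2)e^{|u|^2/4}$. Lemma 2 with $N=1$ finishes the proof. ∎

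*Proof of (a).* Write $-T_n[x^3]=\sum_ix_iR_i(x_i,\dots,x_d)$ with quadratic forms $R_i$, and diagonalize each $R_i$. This expresses $-T_n[x^3]$ as a sum of $d(d+1)/2$ terms $(v\cdot x)(w\cdot x)^2$ with bounded $v,w$.

The four points $v+w,\ v-w,\ -v,\ -v$ sum to zero, and the cubes of their inner products with $x$ sum to $6(v\cdot x)(w\cdot x)^2$. Collect these points for all terms, pad with zeros, and multiply by $(M/6)^{1/3}$. We obtain a variable $b$, uniform on $M$ points, with
$$|b|\le C,\qquad\mathbb Eb=0,\qquad\mathbb Eb^{\otimes3}=-T_n.\tag{5}$$
Lemma 4 with $Y=\eta^{1/3}b$ gives $P_{n,M}\le C\eta^{8/3}$.

*Proof of (b).* Let $q=q_{\Sigma,r^M}$ have $\delta^2:=\mathsf{KL}(q\|p)\le1$. Since $M$ is fixed, Lemma 3 bounds the particles and $\Sigma$, and hence every moment of $q$. By (3), $\kappa_j(q)-\kappa_j(p)=O(\delta)$ for each $j$. Let $Y$ be uniform on the points $\eta^{-1/3}(a_m-\bar a)$, where $\bar a$ is the particle mean. By (4), for any fixed $M$,
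$$\kappa_3(Y)=-T+o(1)+O(\delta/\eta),\qquad\kappa_j(Y)=o(1)+O(\delta\eta^{-j/3})\quad(j\ge4).\tag{6}$$

The tensor $\kappa_3(Y)$ is a polynomial function of $(M-1)d$ variables, and $(M-1)d<\binom{d+2}3$. It therefore lies in a fixed proper algebraic subset of the symmetric tensors. If $-T$ is outside this closed set, then (6) forces $\delta\ge c\eta$. Lemma 2 gives the matching upper bound. ∎

### D.2 Equal-weight quadrature

**Lemma 5.** *If a uniform distribution on $M$ real numbers, repetitions allowed, has the same first $t$ moments as $\mathcal N(0,1)$, then $\log M\ge t-C\sqrt t$ for an absolute constant $C$.*

*Proof.* We may assume that $t$ is large. Let $X$ have this distribution, and let $b$ be its largest value. Put $m=\lfloor t/2\rfloor$, $\ell=\lfloor\sqrt m\rfloor$, $\mathsf h_k=\mathrm{He}_k/\sqrt{k!}$ and $f=\sum_{k=m-\ell}^{m-1}\mathsf h_k$. The three-term recurrence gives
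$$b\ge\frac{\mathbb E[Xf(X)^2]}{\mathbb E[f(X)^2]}\ge2\Big(1-\frac1\ell\Big)\sqrt{m-\ell}.$$
Hence $k:=\min(m,\lfloor b^2/4\rfloor)\ge m-C\sqrt m$.

The ratios $\rho_j=\mathrm{He}_j(b)/\mathrm{He}_{j-1}(b)$ satisfy $\rho_1=b\ge2\sqrt k$ and $\rho_{j+1}=b-j/\rho_j$. By induction, $\rho_j\ge\sqrt k+\sqrt{k-j}$ for $j\le k$. Therefore
$$\log\mathsf h_k(b)\ge\sum_{j=1}^k\operatorname{arcosh}\sqrt{k/j}=k-O(\log k),$$
because $\int_0^1\operatorname{arcosh}(y^{-1/2})\,\mathrm dy=1$. Finally, $1=\mathbb E\,\mathsf h_k(X)^2\ge\mathsf h_k(b)^2/M$. ∎

**Lemma 6.** *For $t\ge t_0(d)$ there is $\epsilon_t>0$ with the following property. Let $\log M\ge t+C_d\sqrt t$, and let $|y_\alpha|\le\epsilon_t$ for $1\le|\alpha|\le t$. Then the ball $\mathbb B=\{|x|\le\sqrt{2t}+1\}$ contains points $Y_1,\dots,Y_M$ with $\frac1M\sum_m\mathrm{He}_\alpha(Y_m)=y_\alpha$ for all these $\alpha$.*

*Proof. Step 1: a polynomial inequality.* Let $f$ have degree at most $t$ and be nonnegative on $\mathbb B$. We claim that
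$$\max_{\mathbb B}f\le K_t\int f\,\mathrm d\gamma,\qquad K_t=e^{t+C\sqrt t},\tag{7}$$
where constants in this proof depend only on $d$.

Put $\varrho=\sqrt{2t}$, $w=e^{-|x|^2/2}$ and $\Lambda=\max_{|x|\le\varrho}fw$, attained at $x_0$. For a unit vector $u$, the function
$$\zeta\mapsto\zeta^t\,f\big(\tfrac\varrho2(\zeta+\zeta^{-1})u\big)\,e^{-t(1+\zeta^2)/2}$$
is entire. At $\zeta=e^{i\phi}$ its modulus is $(fw)(\varrho\cos\phi\,u)\le\Lambda$. Apply the maximum principle at $\zeta=e^{-\vartheta}$ with $\vartheta\ge0$. For $x=\varrho\cosh\vartheta\,u$, this gives
$$|f(x)|w(x)\le\Lambda e^{-\frac t2(\sinh2\vartheta-2\vartheta)}=\Lambda\exp\Big(-\int_\varrho^{|x|}\sqrt{y^2-\varrho^2}\,\mathrm dy\Big)\le\Lambda e^{-t^{1/4}(|x|-\varrho)^{3/2}}.$$
So $|f|w\le\Lambda$ everywhere, and $\int_{\mathbb B^c}|f|\,\mathrm d\gamma\le C\Lambda t^{d/2}e^{-t^{1/4}}$.

On the ball of radius $1/\varrho$ about $x_0$, we have $w\ge e^{-2}w(x_0)$, and hence $0\le f\le e^2f(x_0)$. Kellogg's (1928) inequality states that $\max|\nabla f|\le t^2R^{-1}\max|f|$ on any ball of radius $R$. Thus $f\ge f(x_0)/2$ within distance $ct^{-5/2}$ of $x_0$. For large $t$, it follows that $\int f\,\mathrm d\gamma\ge c\Lambda t^{-5d/2}$. Since $\max_{\mathbb B}f\le\Lambda e^{(\varrho+1)^2/2}$, we obtain (7).

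*Step 2: the moment body.* Let $\Phi=(\mathrm{He}_\alpha)_{1\le|\alpha|\le t}$, which takes values in $\mathbb R^L$ with $L\le(t+1)^d$. Let $\mathcal C$ be the convex hull of $\Phi(\mathbb B)$, with support function $\omega$. Applying (7) to $f=\omega(\ell)-\ell\cdot\Phi$ gives $\omega(\ell)+\omega(-\ell)\le K_t\,\omega(\ell)$ for all $\ell\in\mathbb R^L$. That is,
$$\mathcal C-\mathcal C\subset K_t\,\mathcal C.$$
The polynomial $\ell\cdot\Phi$ is nonconstant on $\mathbb B$ for $\ell\neq0$, so $0$ is an interior point of $\mathcal C$. Choose $\epsilon_t$ so that $y=(y_\alpha)\in\frac14\mathcal C$.

*Step 3: equalizing the weights.* Choose a polytope containing $\frac12\mathcal C$, with vertices $\Phi(v_j)$ for points $v_j\in\mathbb B$. Triangulate it without new vertices. Barycentric coordinates give continuous probability weights $\pi_j(z)$ on $\frac12\mathcal C$. At most $L+1$ of them are nonzero, and $z=\sum_j\pi_j(z)\Phi(v_j)$.

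Let $\chi_z:[0,1]\to\mathbb B$ take the values $v_1,v_2,\dots$ on consecutive intervals of lengths $\pi_1(z),\pi_2(z),\dots$. With $I_m=[\frac{m-1}M,\frac mM]$, define the continuous maps
$$Y_m(z)=M\int_{I_m}\chi_z\in\mathbb B,\qquad F(z)=\frac1M\sum_m\Phi(Y_m(z)).$$
Then
$$F(z)-z=\frac1M\sum_m\Big[\Phi(Y_m(z))-M\int_{I_m}\Phi\circ\chi_z\Big].$$
Each bracket lies in $\mathcal C-\mathcal C$. It vanishes unless $\chi_z$ jumps inside $I_m$, which happens for at most $L$ indices.

For a suitable $C_d$ we have $M\ge4LK_t$, so $z-F(z)\in\frac14\mathcal C$. The map $z\mapsto y+z-F(z)$ therefore sends $\frac12\mathcal C$ into itself. Brouwer's theorem gives a point $z$ with $F(z)=y$. ∎

### D.3 Proof of Prop. 3

*Upper bound.* Let $t$ and $M$ be as in Lemma 6, and let $c_\alpha$ be the coefficients of $g_t$. Put $\tau=C_0\eta^{1/3}$, with $C_0$ so large that $y_\alpha=\tau^{-|\alpha|}c_\alpha$ satisfies $|y_\alpha|\le\epsilon_t$. Take the points $Y_m$ from Lemma 6 and set
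$$q=\frac1M\sum_m\mathcal N\big(\tau Y_m,(1-\tau^2)I\big).\tag{8}$$
Then $\int\mathrm{He}_\alpha\,\mathrm dq=\tau^{|\alpha|}\frac1M\sum_m\mathrm{He}_\alpha(Y_m)$, which equals $c_\alpha$ for $1\le|\alpha|\le t$. By Mehler's formula,
$$\sum_\alpha2^{-|\alpha|}\frac{\mathrm{He}_\alpha(x)^2}{\alpha!}=(4/3)^{d/2}e^{|x|^2/3},$$
which is bounded on $\mathbb B$. Summing the remaining coefficients gives $\|q/\gamma-g_t\|^2_{L^2(\gamma)}\le C\tau^{2t+2}$. By Lemma 2,
$$\mathsf{KL}(q\|p)\le Cn^{-(t+1)/3}.\tag{9}$$
Take $t=\lfloor\log M-C_d\sqrt{\log M}\rfloor$. The finitely many $M$ for which $t<t_0(d)$ are covered by enlarging the constant in the proposition.

*Lower bound.* Let $t\ge2$ be the largest integer for which a distribution as in Lemma 5 exists on $M$ points. Then $t+1\le\log M+C\sqrt{\log M}$. By maximality and standardization:

(∗) No nonconstant real variable that is uniform on $M$ points has $\kappa_3=\dots=\kappa_{t+1}=0$.

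Suppose that $P_{n,M}=o(n^{-(t+1)/3})$ along a subsequence. By (6), there are centred variables $Y$, uniform on $M$ points, with $\kappa_3(Y)\to-T$ and $\kappa_j(Y)\to0$ for $4\le j\le t+1$.

If $\max|Y|\to\infty$ along a further subsequence, then $Y/\max|Y|$ has a nonconstant limit point whose cumulants of orders $3,\dots,t+1$ vanish. A projection of it contradicts (∗). So $Y$ has a limit point $Y_\infty$, with $\mathbb EY_\infty^{\otimes3}=-T$ and with vanishing cumulants of orders $4,\dots,t+1$.

If $T\ne w^{\otimes3}$ for all $w$, the space $\mathcal K=\{u:T[u,\cdot,\cdot]=0\}$ has codimension at least two. The odd function $u\mapsto T[u^3]$ then vanishes at some unit vector $u\perp\mathcal K$. The variable $u\cdot Y_\infty$ has zero third cumulant. It is nonconstant, because
$$\mathbb E\big[(u\cdot Y_\infty)Y_\infty Y_\infty^\top\big]=-T[u,\cdot,\cdot]\ne0.$$
This contradicts (∗), so $P_{n,M}\ge cn^{-(t+1)/3}$.

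If $T=w^{\otimes3}$, apply this result to $p\otimes p$. It satisfies Assumption 1, and its skewness $(w\cdot x)^3+(w\cdot x')^3$ is not a cube. The mixture $q\otimes q$ has $M^2$ particles and twice the divergence of $q$. ∎

*Free weights.* The product Gauss–Hermite rule on $(t+1)^d$ nodes has positive weights and is exact in degree $t$. No nonzero polynomial of degree at most $t$ vanishes on its nodes. Its weights can therefore be perturbed to realize any small $(y_\alpha)$. The proof of (9) applies unchanged, with $t+1=\lfloor M^{1/d}\rfloor$.

## E Proofs in Section 4

In this appendix, constants do not depend on $M$. We write $\bar a$ for the mean of $r$, and $s^2=\int|a-\bar a|^2r(\mathrm da)$.

### E.1 A priori bounds

**Lemma 7.** *Let $M\le n^A$. Then $\mathcal E_M$ has a minimizer. For every minimizer, $r$ is supported in $\{|a|\le C(1+\log M)\}$, each moment of $q=q_{\Sigma,r}$ is bounded uniformly in $n$ and $M$, and*
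$$J\ge cs^2/M.\tag{10}$$

*Proof.* We may restrict attention to $\mathcal E_M\le1$, where $\Sigma\preceq CI$ by Lemma 3. Write $\mathrm{Ent}$ for differential entropy, and put $W(a)=\int V\,\mathrm dk_a$. Then
$$\mathcal E(\Sigma,r^M)=\frac1M\sum_mW(a_m)-\mathrm{Ent}(q_{\Sigma,r^M})+\log\int e^{-V}.$$
The entropy of a mixture of two densities exceeds the weighted average of their entropies by an amount between zero and the entropy of the weights. So moving one particle changes the entropy by at most $(1+\log M)/M$.

By (2), $W(a)\ge c(|a|-1)$ and $W(0)\le C$. Hence, for a suitable $R=C(1+\log M)$, moving one particle from $\{|a|>R\}$ to the origin lowers $\mathcal E(\Sigma,r^M)$ by at least $1/M$. Moving all the mass of $r$ in this region to the origin lowers $\mathcal E_M$ by at least $r(|a|>R)$.

We also have $\mathcal E_M\ge-C-\log M-\frac12\log\det\Sigma$. The problem thus reduces to a compact set on which $\mathcal E_M$ is continuous. This proves existence and the claim about the support.

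At a minimizer, $H^2(q,p)\le G_n\le C\eta^2$. The region $|x|>\eta^{-1/j}$ contributes $o(1)$ to $\int|x|^j\mathrm dq$, because $R\le C\log n$. On its complement, use $q\le2p+2(\sqrt q-\sqrt p)^2$. This bounds the moments.

The mean of $q^a$ exceeds that of $q$ by $(a-\bar a)/M$, and its second moment is bounded for $|a|\le R$. By (3), $\mathsf{KL}(q^a\|q)\ge c|a-\bar a|^2/M^2$. Now (1) gives (10). ∎

### E.2 Proof of Prop. 4

The objective $\mathcal E_M$ is nonincreasing in $M$, and it does not depend on $M$ when $r$ is a point mass. So it suffices to treat $M=\lfloor\beta'\sqrt n\rfloor$, for a fixed $\beta'>0$ below or above $\beta/\|T\|$.

*Step 1: expansion around the optimal Gaussian.* By Lemma 7 with $M=1$, an optimal Gaussian exists. By (3), $a_*=O(\eta)$ and $\Sigma_*=I+O(\eta)$. Change coordinates so that this Gaussian is $\gamma$. The conclusions of Lemma 7 persist, with different constants.

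Put $f=\log(\gamma/p)$. Optimality gives $\mathbb E\nabla f(\xi)=0$ and $\mathbb E\nabla^2f(\xi)=0$. Assumption 1 gives
$$|\nabla^3f(x)-\eta T|\le o(\eta)+C\eta^2(1+|x|)^C.\tag{11}$$
Define $U(a,\Sigma)=\mathbb Ef(a+\Sigma^{1/2}\xi)-\mathbb Ef(\xi)$ and $D=\mathsf{KL}(q\|\gamma)$. Since $\mathbb Ef(\xi)=G_n$,
$$\mathcal E_M(\Sigma,r)-G_n=D+J+\int U(a,\Sigma)\,r(\mathrm da).\tag{12}$$

Let $\Delta=\Sigma-I$. We claim that, uniformly over $|a|\le C\log n$ and $\|\Delta\|\le\frac12$,
$$\big|U(a,\Sigma)-\tfrac\eta6T[a^3]\big|\le o(\eta)|a|^3+C\eta\|\Delta\|\big(|a|+\|\Delta\|\big).\tag{13}$$
For $\Delta=0$, this is Taylor's theorem in $a$, together with (11) and optimality. In general,
$$U(a,\Sigma)-U(a,I)=\frac12\int_0^1\big\langle\Delta,\ \mathbb E\nabla^2f\big(a+(I+y\Delta)^{1/2}\xi\big)\big\rangle\,\mathrm dy.$$
Subtract $\mathbb E\nabla^2f(\xi)=0$ and use (11). The expectation is then seen to be $O(\eta(|a|+\|\Delta\|))$, which proves (13).

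*Step 2: proof of (b).* Let $\varphi(y)=(1+y)\log(1+y)-y$, so that $0\le\varphi(y)\le y^2$ and $\varphi(y)\sim y^2/2$ as $y\to0$. Define
$$\Psi(a)=M^2\,\mathsf{KL}(q^a\|q)=\int M^2\varphi\Big(\frac{k_a/q-1}M\Big)\,\mathrm dq.\tag{14}$$
Choose $a$ with $T[a^3]=-\|T\||a|^3$ and $e^{|a|^2}-1=\beta|a|^3/3$. For $q=\gamma$ and $\Sigma=I$, dominated convergence gives $\Psi(a)\to\frac12(e^{|a|^2}-1)$.

The function $\pi\mapsto\mathcal E_M(I,(1-\pi)\delta_0+\pi\delta_a)$ is a polynomial with value $G_n$ at zero. Its derivative there is
$$M\big(\mathsf{KL}(\gamma^a\|p)-G_n\big)=\frac{\Psi(a)}M+U(a,I)=\frac{\eta|a|^3}6\Big(\frac\beta{\beta'}-\|T\|+o(1)\Big).$$
This is negative when $\beta'>\beta/\|T\|$, which proves (b).

*Step 3: minimizers are near the Gaussian.* From now on $\beta'<\beta/\|T\|$, and $(\Sigma,r)$ is any minimizer. Put $\sigma^2=\int|a|^2r(\mathrm da)$. The triangle inequality through $p$ gives $H(q,\gamma)\le C\eta$. By (3),
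$$|\bar a|+\Big\|\Delta+\int aa^\top r(\mathrm da)\Big\|\le CH(q,\gamma)\le C\min(\eta,\sqrt D).$$
Since $J\le G_n$, inequality (10) gives $s^2\le C\eta$. It follows that
$$\sigma^2+\|\Delta\|\le C\eta,\qquad\|\Delta\|^2\le C(D+\eta\sigma^2),\qquad J\ge c\eta\sigma^2-C\eta D.\tag{15}$$
The last term in (13) therefore has $r$-integral at most
$$C\eta^{3/2}\sigma^2+C\eta^{1/2}\|\Delta\|^2=o(1)\,(D+\eta\sigma^2).$$

*Step 4: the cost of a displaced particle.* We claim that, for each fixed $\rho>0$,
$$\liminf_{n\to\infty}\ \inf_{\rho\le|a|\le C\log n}\frac{\Psi(a)}{|a|^3}\ge\frac\beta6.\tag{16}$$
It suffices to consider sequences $a_n$ that converge or tend to infinity.

If $a_n\to a$, pass to a subsequence along which $q\to\gamma$ almost everywhere. Since $\Sigma\to I$, Fatou's lemma in (14) gives $\liminf\Psi(a_n)\ge\frac12(e^{|a|^2}-1)\ge\beta|a|^3/6$.

If $|a_n|\to\infty$, let $\Omega=\{|x|>|a_n|/2\}$. Then $k_{a_n}(\Omega)\to1$, while $q(\Omega)\le C|a_n|^{-4}$ by Lemma 7. Inequality (3) with $\psi=\mathbf 1_\Omega$ gives
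$$\frac{\Psi(a_n)}{|a_n|^3}\ge\frac c{|a_n|^{-1}+|a_n|^3/M}\to\infty.$$
This proves (16).

*Step 5: proof of (a).* Fix $\epsilon\in(0,1)$ with $(1-\epsilon)\beta/\beta'>\|T\|$. By (1),
$$J\ge\epsilon J+\frac{1-\epsilon}M\int\Psi\,\mathrm dr.$$
On $\{|a|\ge\rho\}$, (16) shows that $(1-\epsilon)\Psi(a)/M$ dominates both cubic terms in (13). On $\{|a|<\rho\}$, those terms are at most $C\rho\eta|a|^2$. Combining this with (12) and (15) gives
$$0\ge\mathcal E_M(\Sigma,r)-G_n\ge(1-o(1))\,D+\big(c\epsilon-C\rho-o(1)\big)\,\eta\sigma^2.$$
Choose $\rho<c\epsilon/(2C)$. For large $n$, we conclude that $\sigma=0$ and $D=0$. Hence $r=\delta_0$ and $\Sigma=I$. ∎

### E.3 Proof of Prop. 5

*Upper bounds.* For $M\le\sqrt n$, use $S_{n,M}\le G_n\le C/n$.

For $\sqrt n\le M\le n$, put $h=(\eta M)^{-1/3}\in[\eta^{1/3},1]$. Take $b$ from (5), on $2d(d+1)$ points. Let $Y=hb$ with probability $\eta/h^3$, and $Y=0$ otherwise. Then
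$$\mathbb EY^{\otimes3}=-\eta T_n,\qquad\mathbb E|Y|^2\le C\eta/h,\qquad\mathbb E|Y|^4\le C\eta h.$$
Lemma 4 and (1) give
$$S_{n,M}\le C\eta^2h^2+\frac{C\eta}{hM}\le C(nM)^{-2/3}.$$

For $n\le M\le n^A$, fix $t\ge\max(t_0(d),3A)$. Use the mixing distribution and covariance of (8), with a fixed number of atoms. By (9) and (1),
$$S_{n,M}\le Cn^{-A-1/3}+\frac{C\tau^2}M\le\frac{Cn^{-1/3}}M.$$

*Lower bounds.* Take a minimizer and put $\delta^2=\mathsf{KL}(q\|p)$. By (10),
$$S_{n,M}\ge\delta^2+cs^2/M.\tag{17}$$
Fix a unit vector $u$ with $T[u^3]\ne0$, and let $Y=u\cdot(a-\bar a)$ with $a\sim r$. Lemma 7, (3) and (4) give
$$\mathbb EY^3=-\eta T_n[u^3]+O(\delta+\eta^2),\qquad\mathbb EY^4\le3s^4+C(\delta+\eta^2).$$
If $\delta/\eta$ is below a small constant, the inequality $(\mathbb EY^3)^2\le\mathbb EY^2\,\mathbb EY^4$ yields
$$c\eta^2\le s^2\delta+s^2\eta^2+s^6.$$
Hence, for some $c>0$, at least one of the following holds:
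$$\delta\ge c\eta,\qquad s^2\delta\ge c\eta^2,\qquad s^2\ge c\eta^{2/3}.\tag{18}$$
By (17), these cases give lower bounds of order $n^{-1}$, $(nM)^{-2/3}$ and $n^{-1/3}M^{-1}$ respectively. The second uses $\delta^2+s^2/M\ge(\delta s^2/M)^{2/3}$. The minimum of the three is the stated rate.

*True error.* For $M\le n$ we have shown that $S_{n,M}\le C(nM)^{-2/3}$. By (17),
$$s^2\le C\eta^{2/3}(M/n)^{1/3}.$$
When $M/n$ is below a small constant, this excludes the third case of (18). The other two give
$$\delta^2\ge c\min\big(\eta^2,\eta^4/s^4\big)\ge c\min\big(n^{-1},(nM)^{-2/3}\big).$$
Together with $\delta^2\le S_{n,M}$, this completes the proof. ∎
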